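\documentclass[a4paper,12pt]{article}
\usepackage{a4wide}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ts}{\theta^\star}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{How many inner simulations? A short proof of the optimal allocation in least-square Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conditional expectation $\E[f(Y)|X]$ can be fitted by least squares from $N$ draws of $X$, each followed by $K$ conditional draws of $Y$. Alfonsi, Lapeyre and Lelong found the leading term of the expected error of this fit, and deduced the best pair $(N,K)$ for a large budget. We give a short, self-contained proof of their theorem under the same hypotheses. It uses no uniform law of large numbers, no consistency theorem and no central limit theorem. The point is that the uniform integrability assumed in the theorem already places the estimator within $O(N^{-1/2})$ of its target, so that one linearization and one variance computation suffice. The argument also shows that the allocation is optimal for the exact expected error, even when $K$ may depend on the budget. A factor $2$ missing from the original statement is restored.
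\end{abstract}

\noindent{\bf Keywords:} least-square Monte Carlo, nested simulation, budget allocation\\
{\bf AMS 2020:} 65C05, 62J02

\section{Introduction and Framework}

Let $X$ and $Y$ be random vectors in $\R^d$ and $\R^p$, and let $f$ be a real measurable function with $\E[f(Y)^2]<\infty$. The aim of least-square Monte Carlo is to approximate $\E[f(Y)|X]$ within a family of measurable functions $\varphi(\theta,X)$, $\theta\in\R^q$. The quality of a parameter is measured by
\[
 v^\infty(\theta)=\E\big[(\varphi(\theta,X)-\E[f(Y)|X])^2\big].
\]
The simulator produces iid blocks $(X_i,Y_i^{(1)},Y_i^{(2)},\dots)$, $i\ge1$. In each block, $X_i$ has the law of $X$ and, given $X_i$, the $Y_i^{(k)}$ are iid with law $\mathcal L(Y|X=X_i)$. With $N$ outer and $K$ inner simulations, the estimator $\theta_N^K$ is any measurable minimizer, over a fixed compact set $C\subset\R^q$, of
\[
 v_N^K(\theta)=\frac1N\sum_{i=1}^N\Big(\varphi(\theta,X_i)-\frac1K\sum_{k=1}^Kf(Y_i^{(k)})\Big)^2 .
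\]

The main theorem of Alfonsi, Lapeyre and Lelong \cite[Theorem 3.2]{ALL} expands $\E[v^\infty(\theta_N^K)]$ to order $1/N$ and identifies the best choice of $(N,K)$ for a large budget. Their proof goes through a uniform law of large numbers, the almost sure convergence of $\theta_N^K$ and a central limit theorem for minimizers, all three taken from \cite{RS}. It then finds the limit law of the rescaled error and integrates it. The theorem assumes that the rescaled error is uniformly integrable, and this is used only in the last step.

We use that hypothesis first. Since $v^\infty$ grows quadratically away from its minimizer $\ts$, it gives at once $\E|\theta_N^K-\ts|^2=O(1/N)$. This makes the three limit theorems unnecessary. It remains to compare the error with a quadratic form in a sample mean, whose expectation is known exactly. Besides calculus and the usual inequalities, we rely only on the ordinary law of large numbers in $L^1$, on dominated convergence, and on the fact that a uniformly integrable sequence tending to $0$ in probability tends to $0$ in $L^1$.

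Several ingredients have a long history. Linearizing the first-order condition is the method of Cram\'er \cite{Cramer}, and the trace in the expansion is the one in Takeuchi's information criterion \cite{Takeuchi}. The closest argument that we know is due to Frostig, Ge, Kakade and Sidford \cite[Section 5]{FGKS}. They make the same comparison for empirical risk minimizers, using concentration inequalities. They obtain finite-sample bounds, but under boundedness and third-order smoothness conditions that are not available here. The square-root rule for $K$ and its rounding are classical in two-stage sampling \cite[Chapter 10]{Cochran}. In nested simulation, regression is analysed in \cite{BDM}, and a bounded optimal inner sample size appears, for a different target, in \cite{SAS}. What we add is the early use of uniform integrability, together with an averaging remark that makes the estimates uniform in $K$.

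Section~\ref{sec:conv} lists the hypotheses and carries out the comparison. Section~\ref{sec:main} states and proves the theorem. A standard truncation lemma is proved in the appendix.

\section{Assumptions and Convergence results}\label{sec:conv}

Derivatives are taken in $\theta$, and $|\cdot|$ is the Euclidean norm or the associated operator norm. The following hypotheses are those of \cite[Proposition 2.4]{ALL}, regrouped. They are in force throughout.

\paragraph{Assumptions}
\begin{itemize}
\item[($\mathcal H$-1)] Almost surely, $\varphi(\cdot,X)$ is of class $\mathcal C^2$ on $C$. Moreover, $\E[\sup_{\theta\in C}|\nabla^j\varphi(\theta,X)|^2]<\infty$ for $j=0,1,2$.
\item[($\mathcal H$-2)] The minimum of $v^\infty$ over $C$ is attained at a single point $\ts$. This point is interior to $C$, and $H=\nabla^2v^\infty(\ts)$ is positive definite.
\item[($\mathcal H$-3)] For some $K\in\N^*$, the following vector is square integrable:
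\[
 \zeta^K=\Big(\varphi(\ts,X_1)-\frac1K\sum_{k=1}^Kf(Y_1^{(k)})\Big)\nabla\varphi(\ts,X_1).
\]
\end{itemize}
Given $X_1=x$, the inner average in $\zeta^K$ has mean $\E[f(Y)|X=x]$ and variance $\Var(f(Y)|X=x)/K$. Conditioning on $X_1$ therefore shows that ($\mathcal H$-3) holds for every $K$, and that
\begin{equation}\label{eq:Gamma}
 \Gamma^K:=\E[\zeta^K(\zeta^K)^T]=A+B/K,
\end{equation}
with the positive semi-definite matrices
\begin{align*}
 A&=\E\big[(\varphi(\ts,X)-\E[f(Y)|X])^2\,\nabla\varphi(\ts,X)\nabla\varphi(\ts,X)^T\big],\\
 B&=\E\big[\Var(f(Y)|X)\,\nabla\varphi(\ts,X)\nabla\varphi(\ts,X)^T\big].
\end{align*}

For a scalar, vector or matrix function $g$, write
\[
 Pg=\E[g(X,Y)],\qquad P_N^Kg=\frac1{NK}\sum_{i=1}^N\sum_{k=1}^Kg(X_i,Y_i^{(k)}).
\]
The variable $P_N^Kg$ is an average of $K$ variables, each distributed as $P_N^1g$. By convexity,
\begin{equation}\label{eq:avg}
 \E|P_N^Kg|^s\le\E|P_N^1g|^s\qquad\text{for all }s\ge1.
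\end{equation}

Set $\ell_\theta(x,y)=(\varphi(\theta,x)-f(y))^2$. Expanding the squares shows that $v^\infty(\theta)-P\ell_\theta$ and $v_N^K(\theta)-P_N^K\ell_\theta$ do not depend on $\theta$. We have
\[
 \nabla\ell_\theta=2(\varphi-f)\nabla\varphi,\qquad
 \nabla^2\ell_\theta=2\nabla\varphi\nabla\varphi^T+2(\varphi-f)\nabla^2\varphi ,
\]
so $\sup_{\theta\in C}|\nabla^j\ell_\theta(X,Y)|$ is integrable for $j=0,1,2$, by ($\mathcal H$-1) and the Cauchy--Schwarz inequality. Hence $v^\infty$ is continuous on $C$ and of class $\mathcal C^2$ in its interior, with $P\nabla\ell_{\ts}=\nabla v^\infty(\ts)=0$ and $P\nabla^2\ell_{\ts}=H$. Finally, there is $\gamma>0$ such that
\begin{equation}\label{eq:growth}
 v^\infty(\theta)-v^\infty(\ts)\ge\gamma|\theta-\ts|^2\qquad\text{for all }\theta\in C.
\end{equation}
Indeed, Taylor's formula gives this on a small open ball around $\ts$. The rest of $C$ is compact, and the left-hand side is continuous and positive there.

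The two quantities to be compared are the rescaled error and its quadratic substitute:
\[
 U_N^K=N\big(v^\infty(\theta_N^K)-v^\infty(\ts)\big),\qquad
 V_N^K=\frac N2(S_N^K)^TH^{-1}S_N^K,
\]
where $S_N^K=\nabla v_N^K(\ts)=P_N^K\nabla\ell_{\ts}$. Both are nonnegative.

\begin{lemma}\label{lem:V}
For all $N,K\ge1$, $\E[V_N^K]=2\tr(\Gamma^KH^{-1})$. The family $(V_N^K)_{N,K\ge1}$ is uniformly integrable.
\end{lemma}
\begin{proof}
The vector $S_N^K$ is centered and is the mean of $N$ independent copies of $2\zeta^K$. Its covariance is thus $4\Gamma^K/N$, which gives the formula. For the second claim, apply Lemma~\ref{lem:ui} to each coordinate of $\nabla\ell_{\ts}$.
\end{proof}

\begin{proposition}\label{prop:compare}
Let $(N,K)$ run through a sequence of pairs along which $\E[U_N^K]$ is bounded and $\E[U_N^K]/N\to0$. Then $U_N^K-V_N^K\to0$ in probability.
\end{proposition}
\begin{proof}
We drop the indices of $U,V,S$ and put $h=\theta_N^K-\ts$. By \eqref{eq:growth},
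\begin{equation}\label{eq:h}
 \sqrt N\,h\text{ is bounded in }L^2\qquad\text{and}\qquad h\to0\text{ in }L^2.
\end{equation}
Choose deterministic radii $r>0$ that tend to $0$ so slowly that $\Prob(|h|>r)\to0$. The closed ball of center $\ts$ and radius $r$ eventually lies in the interior of $C$. On the event $\{|h|\le r\}$ we then have $\nabla v_N^K(\theta_N^K)=0$, and the mean value inequality for $\theta\mapsto\nabla v_N^K(\theta)-H\theta$ gives
\begin{equation}\label{eq:lin}
 |Hh+S|\le D|h|,\qquad\text{where } D=\sup_{|\theta-\ts|\le r}\big|P_N^K\nabla^2\ell_\theta-H\big|.
\end{equation}
By the triangle inequality and \eqref{eq:avg}, $\E[D]\le\delta_N+\omega(r)$, with
\[
 \delta_n=\E\big|P_n^1\nabla^2\ell_{\ts}-H\big|,\qquad
 \omega(r)=P\Big(\sup_{|\theta-\ts|\le r}\big|\nabla^2\ell_\theta-\nabla^2\ell_{\ts}\big|\Big).
\]
Here $\delta_n\to0$ as $n\to\infty$ by the law of large numbers, and $\omega(r)\to0$ by dominated convergence. The Cauchy--Schwarz inequality and \eqref{eq:h} yield
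\[
 \Big(\E\big[(\sqrt N\,D|h|)^{1/2}\big]\Big)^2\le(\delta_N+\omega(r))\,\sqrt N\,\E|h|\longrightarrow0 .
\]
(It suffices to check this limit on subsequences where $N\to\infty$ or where $N$ is constant. Both factors are bounded. The first tends to $0$ in the former case, and the second in the latter.) With \eqref{eq:lin}, this shows that $\sqrt N(Hh+S)\to0$ in probability.

By Taylor's formula, $U=\frac N2h^THh+N|h|^2\varepsilon(h)$, where $\varepsilon$ is a deterministic function that vanishes and is continuous at $0$. Therefore
\[
 U-V=\frac N2(Hh+S)^TH^{-1}(Hh-S)+N|h|^2\varepsilon(h).
\]
Both terms tend to $0$ in probability, because $\sqrt N\,h$ and $\sqrt N\,S$ are bounded in $L^2$, by \eqref{eq:h} and Lemma~\ref{lem:V}.
\end{proof}

\section{Main results}\label{sec:main}

As in \cite{ALL}, a draw of $X$ costs $1$ and a conditional draw of $Y$ costs $C_{Y|X}>0$. A pair $(N,K)$ of positive integers is \emph{admissible} for the budget $c$ if $N(1+KC_{Y|X})\le c$. Its expected error is
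\[
 e(N,K)=\E[v^\infty(\theta_N^K)]-v^\infty(\ts)=\E[U_N^K]/N .
\]

\subsection{Expected error and optimal allocation}

\begin{definition}
For $x\ge0$, let $\nu(x)$ be the least integer $n\ge1$ with $x\le n(n+1)$.
\end{definition}
This agrees with \cite[Definition 3.1]{ALL} for $x>0$. The value $\nu(0)=1$ covers the case $B=0$.

\begin{theorem}\label{thm:main}
Assume {\rm($\mathcal H$-1)}, {\rm($\mathcal H$-2)} and {\rm($\mathcal H$-3)}.
\begin{enumerate}
\item[(i)] Fix $K$. If $(U_N^K)_{N\ge1}$ is uniformly integrable, then as $N\to\infty$,
\begin{equation}\label{eq:expansion}
 \E[v^\infty(\theta_N^K)]=v^\infty(\ts)+\frac{2\tr(\Gamma^KH^{-1})}N+o(1/N).
\end{equation}
\item[(ii)] Suppose that $A\ne0$, and set
\[
 K^\star=\nu\left(\frac{\tr(BH^{-1})}{C_{Y|X}\tr(AH^{-1})}\right),\qquad
 N^\star=\left\lfloor\frac c{1+K^\star C_{Y|X}}\right\rfloor .
\]
If $(U_N^{K^\star})_{N\ge1}$ is uniformly integrable, then as $c\to\infty$,
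\[
 e(N^\star,K^\star)\sim\min\{e(N,K):(N,K)\text{ is admissible for }c\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Uniform integrability bounds $\E[U_N^K]$, so Proposition~\ref{prop:compare} applies. The difference $U_N^K-V_N^K$ tends to $0$ in probability and is uniformly integrable, hence tends to $0$ in $L^1$. Since $\E[V_N^K]=2\tr(\Gamma^KH^{-1})$, this proves \eqref{eq:expansion}.

\medskip
(ii) Put $a=2\tr(AH^{-1})>0$ and $b=2\tr(BH^{-1})\ge0$, so that $\E[V_N^K]=a+b/K$ by \eqref{eq:Gamma}. The function $F(K)=(1+KC_{Y|X})(a+b/K)$ has increments
\[
 F(K+1)-F(K)=aC_{Y|X}-\frac b{K(K+1)},
\]
which are negative for $K<K^\star$ and nonnegative for $K\ge K^\star$. Thus every admissible pair satisfies
\begin{equation}\label{eq:lead}
 \frac cN\,\E[V_N^K]\ge F(K)\ge F(K^\star),
\end{equation}
while $c\,e(N^\star,K^\star)\to F(K^\star)>0$ by (i).

Now let $c\to\infty$ along any sequence, and let $(N,K)$ minimize $e$ over the finitely many admissible pairs. Since
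\[
 \E[U_N^K]\le c\,e(N,K)\le c\,e(N^\star,K^\star)=F(K^\star)+o(1),
\]
both hypotheses of Proposition~\ref{prop:compare} hold. So $(V_N^K-U_N^K)^+$ tends to $0$ in probability. It is at most $V_N^K$, and hence tends to $0$ in $L^1$ by Lemma~\ref{lem:V}. As $\E[V_N^K]\ge a>0$, we get $\E[U_N^K]\ge(1-o(1))\E[V_N^K]$. Then \eqref{eq:lead} gives the matching bound $c\,e(N,K)\ge(1-o(1))F(K^\star)$.
\end{proof}

\subsection{Comparison with the original statement}

\begin{remark}[The constant]
In \cite[Theorem 3.2]{ALL}, the expansion is printed without the factor $2$. This is a slip: the proof there reaches the limit $2\E[G^THG]$ for a Gaussian vector $G$, and then computes $\E[G^THG]=\tr(\Gamma^KH^{-1})$. For a direct check, take $\varphi(\theta,x)=\theta$, $C=[-2,2]$ and $|f|\le1$, with $f(Y)$ not almost surely constant. Then $\theta_N^K$ is the mean of the $f(Y_i^{(k)})$, $H=2$ and $U_N^K=V_N^K$. All the hypotheses hold, and
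\[
 e(N,K)=\Var(\theta_N^K)=\Gamma^K/N=2\tr(\Gamma^KH^{-1})/N>0 .
\]
The factor has no effect on $N^\star$ or $K^\star$.
\end{remark}

\begin{remark}[The meaning of optimality]
The allocation is derived in \cite{ALL} by minimizing the leading term of an expansion established for fixed $K$. That much is complete at \eqref{eq:lead}. The last paragraph of our proof goes further: it treats the exact error and all admissible pairs, including those with $K\to\infty$ or with $N$ bounded. Uniform integrability is needed only at $K^\star$.
\end{remark}

\begin{remark}[The uniform integrability hypothesis]
Building the proof on this hypothesis loses no generality, because it is equivalent to \eqref{eq:expansion}. Indeed, if \eqref{eq:expansion} holds, then Proposition~\ref{prop:compare} applies and, as above,
\[
 \E|U_N^K-V_N^K|=\E[U_N^K-V_N^K]+2\,\E[(V_N^K-U_N^K)^+]\to0 .
\]
Hence $(U_N^K)_{N\ge1}$ inherits uniform integrability from $(V_N^K)_{N\ge1}$.
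\end{remark}

\section{Conclusion}

The theorem of Alfonsi, Lapeyre and Lelong follows from three elementary facts: the quadratic growth \eqref{eq:growth}, the linearization \eqref{eq:lin} and the variance formula \eqref{eq:Gamma}. The almost sure convergence and the asymptotic normality of $\theta_N^K$, which \cite{ALL} obtains without uniform integrability, are of separate interest and are not reproved here. Neither is needed to expand the expected error or to allocate the budget.

\appendix
\section{Technical results}

For $K=1$, the following lemma and its proof by truncation are classical; compare \cite[Section 23]{Billingsley}.

\begin{lemma}\label{lem:ui}
Let $g$ be a real function with $Pg=0$ and $P(g^2)<\infty$. Then the family $\big(N(P_N^Kg)^2\big)_{N,K\ge1}$ is uniformly integrable.
\end{lemma}
\begin{proof}
Fix $\eta>0$. Set $g_1=g\mathbf 1_{|g|\le M/2}-P(g\mathbf 1_{|g|\le M/2})$ and $g_2=g-g_1$. Both functions are centered, $|g_1|\le M$, and $P(g_2^2)\le\eta$ for $M$ large enough. By \eqref{eq:avg} and the independence of the blocks,
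\[
 N^2\,\E[(P_N^Kg_1)^4]\le\frac{N+3N(N-1)}{N^2}M^4\le4M^4,
 \qquad N\,\E[(P_N^Kg_2)^2]\le\eta .
\]
For every event $E$, the bound $(x+y)^2\le2x^2+2y^2$ and the Cauchy--Schwarz inequality give
\[
 \E\big[N(P_N^Kg)^2\mathbf 1_E\big]\le4M^2\,\Prob(E)^{1/2}+2\eta .
\]
The right-hand side does not depend on $(N,K)$. It is finite, and it is at most $3\eta$ when $\Prob(E)$ is small enough.
\end{proof}

\end{document}
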